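# The breakdown range of density-based spectral clustering under inhomogeneous latent geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov, Sibemberg and Van Werde proved that, for a fixed connection kernel, their algorithm DBSPEC recovers the communities of a block latent-space model from a spectral window around an ideal eigenvalue. They asked how far the connection range may shrink. We answer this for DBSPEC with two assortative communities on a torus of dimension $d\ge2$, a nonincreasing radial kernel of compact support, and a continuous positive latent density. If the density is not constant, narrow windows around the ideal eigenvalue break down at a range of order $1/\ln n$, where the degrees are still of order $n/\ln^d n$. At shorter ranges, down to degree $\omega(\ln^2 n)$, no choice of parameters gives almost exact recovery. At longer shrinking ranges, a suitable choice gives exact recovery. The critical constant is given by an Agmon distance and is sharp in the limit of narrow windows. By contrast, a window that reaches below a level set by the minimum of the density gives exact recovery at every shrinking range with degree $\omega(\ln n)$.

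## 1. Introduction

In many networks, a node can only connect to a small part of the latent space, and that space is unevenly populated. Friendships, for instance, are mostly local, and there are more people nearby in a city than in the countryside. We show that these two features together limit higher-order spectral clustering.

The block latent-space model of Avrachenkov, Sibemberg and Van Werde [4] allows for an uneven population. For a fixed kernel, they identify an *ideal eigenvalue* whose eigenvector approximates the labels multiplied by a strictly positive function of position. Their algorithm DBSPEC embeds the nodes using all eigenvectors in a spectral window and then applies DBSCAN [9]. By [4, Theorem 4.1], a generic window that contains the ideal eigenvalue and stays away from zero gives almost exact recovery at degree $\omega(\ln n)$. Remark 3.4 of [4] asks for the spectral limits when the connection range $1/\gamma_n$ tends to zero, and for the point at which spectral methods break.

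Our main result, Theorem 4.1, shows that this guarantee breaks very early. Take a non-uniform continuous positive density on a torus of dimension $d\ge2$, and a narrow window around the ideal eigenvalue. Under the assumptions of Section 2, and at degree $\omega(\ln^2n)$, DBSPEC fails once $\gamma_n$ exceeds an explicit multiple of $\ln n$. This holds even if its parameters are tuned using the true labels.

Theorem 4.2 gives a converse. The two constants agree in the limit of narrow windows. For radial log-concave densities that decrease strictly, they agree for every window covered by Theorem 4.1. The obstruction is not information-theoretic: by Theorem 4.4, a lower window gives exact recovery down to degree $\omega(\ln n)$, even if it omits the ideal eigenvalue.

The threshold comes from a comparison of two lengths. In the embedding, each community forms a $d$-dimensional sheet, sampled at spacing about $n^{-1/d}$ near the threshold. Over sparsely populated regions, the two sheets approach each other exponentially fast in $\gamma_n$. DBSCAN cannot separate them once their distance is below the spacing.

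The window contains on the order of $\gamma_n^d$ eigenvalues, so the spectral gap argument of [4] is unavailable. We work instead with the label-dependent part of the whole embedding, whose norm satisfies a scalar inequality with a maximum principle.

**Additional literature.** Higher-order spectral clustering was introduced in [3] and extended to more communities in [2], in both cases for uniform positions and linear degrees. Short ranges have been treated by non-spectral methods, with hidden uniform positions in [10] and with observed positions in, for example, [6, 11].

Several of our tools are classical. Proposition 3.1 is a local Weyl law in the spirit of Kac, Murdock and Szegő [12]; see [7] for Euclidean random matrices. Exponential decay in a weighted distance is due to Agmon [1], and versions for nonlocal operators appear in [13]. Matching lower bounds from paths were developed by Simon [15], and our version uses the tilting and convexity arguments of large deviation theory [8]. The concentration of leading kernel eigenvectors in regions of high density was exploited in [14].

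**Outline.** Section 2 specifies the model. Sections 3 and 4 state the spectral results and the clustering thresholds. The proofs occupy Sections 5 to 7.

## 2. Model definition and assumptions

Let $X_1,\dots,X_n$ be independent positions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with density $f$. Independently, let $\sigma_1,\dots,\sigma_n$ be independent uniform labels in $\{\pm1\}$. For a sequence $\gamma=\gamma_n$, put
$$z_{vw}=\gamma(X_w-X_v),\qquad r_{vw}=|z_{vw}|,$$
using the shortest representative of $X_w-X_v$. We call $r_{vw}$ the *rescaled distance*. Given positions and labels, the edges are independent, and the adjacency matrix satisfies
$$\mathbb P_{X,\sigma}(\mathbf A_{vw}=1)=k(z_{vw})(\alpha+\beta\sigma_v\sigma_w)\quad(v\ne w),\qquad \alpha=\frac{a+b}2,\quad\beta=\frac{a-b}2 .$$
This is the model of [4, Remark 3.4] with $\rho_n=1$, so the range alone governs the sparsity.

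### 2.1. Assumptions

The following hold throughout. Only $\gamma$ depends on $n$.

**Assumption 2.1.** The density $f$ is continuous and positive, with extreme values $f_{\min}$ and $f_{\max}$.

**Assumption 2.2.** The function $k:\mathbb R^d\to[0,1]$ is radial, nonincreasing in $|z|$, and zero outside the unit ball. Further, $\kappa:=\int k>0$.

**Assumption 2.3.** We have $0\le b<a\le1$, $\gamma\to\infty$, and $N:=\kappa n\gamma^{-d}=\omega(\ln n)$.

The indicator of the unit ball is an admissible $k$. A node at $x$ has degree approximately $\alpha f(x)N$. The ideal eigenvalue of [4] is $(\beta f_{\max}+o(1))N$: bound the kernel operator above by its row integrals, and below by testing it on a small ball around a maximizer of $f$.

We write a.a.s. for "asymptotically almost surely". Positive constants $c,C$ may change between occurrences, and error terms are uniform over vertices. Put $\delta_n=\sqrt{\ln(n)/N}$.

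## 3. Limiting spectral properties

Fix a window $B=[E_1,E_2)$ with $0<E_1<E_2\le\infty$, and set
$$u=E_1/\beta,\qquad \mathbf M=\mathbf A/N,\qquad V_v=\sqrt N\,\mathbb 1_B(\mathbf M)e_v .$$
Up to an isometry and the factor $\sqrt N$, the points $V_v$ are the embedding that DBSPEC builds from the eigenvalues of $\mathbf A$ in $NB$.

Write $\hat\phi(\xi)=\int\phi(z)e^{i\xi\cdot z}dz$ and $h=\hat k/\kappa$. The function $h$ is real, radial and analytic. It has maximum $h(0)=1$ and vanishes at infinity. Define
$$\Omega_x^+=\{\xi:\alpha f(x)h(\xi)\in B\},\qquad \Omega_x^-=\{\xi:\beta f(x)h(\xi)\in B\},$$
$$\Gamma_x^\pm(z)=\frac{\kappa}{(2\pi)^df(x)}\int_{\Omega_x^\pm}\cos(\xi\cdot z)\,d\xi,\qquad T(x)=\Gamma_x^+(0)+\Gamma_x^-(0).$$
The sets $\Omega_x^\pm$ are uniformly bounded. Their indicators are $L^1$-continuous in $x$ because the level sets of $h$ are null.

**Proposition 3.1.** *A.a.s., for all $v,w$,*
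$$\langle V_v,V_w\rangle=\Gamma^+_{X_v}(z_{vw})+\sigma_v\sigma_w\Gamma^-_{X_v}(z_{vw})+o(1).$$
*In particular, the number of eigenvalues of $\mathbf M$ in $B$, divided by $\gamma^d$, converges in probability to $(2\pi)^{-d}\int(|\Omega_x^+|+|\Omega_x^-|)\,dx$.*

The label term vanishes wherever $f\le u$. To describe what remains of it there, let $m(\theta)=\kappa^{-1}\int k(z)e^{\theta z_1}dz$, which increases from $1$ to $\infty$ on $[0,\infty)$. For $0<s\le f_{\max}$, define the *Agmon distance* $S_s$ by
$$\theta_s(x)=m^{-1}\bigl(\max\{1,s/f(x)\}\bigr),\qquad S_s(x)=\inf_{\pi}\int_\pi\theta_s\,dl,\qquad \bar S(s)=\max_xS_s(x).$$
The infimum runs over polygonal paths from $x$ to $\{f\ge s\}$. Note that $\bar S(s)>0$ exactly when $s>f_{\min}$. Finally, put
$$D_x(z)=\bigl(2T(x)-2\Gamma_x^+(z)-2\Gamma_x^-(z)\bigr)^{1/2}.$$

**Proposition 3.2.** *Assume that $N=\omega(\ln^2n)$ and $u\le f_{\max}$. Fix $\delta>0$ and $p\ge2$. There are random variables $\eta_v,\zeta_v\ge0$ such that a.a.s., whenever $r_{vw}\le1$,*
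$$\bigl|\,\|V_v-V_w\|-D_{X_v}(z_{vw})\bigr|\le o(r_{vw})+\eta_v+\eta_w+\mathbb 1\{\sigma_v\ne\sigma_w\}\bigl(e^{-\gamma(S_u(X_w)-\delta)}+\zeta_w\bigr).$$
*A.a.s., $\max_v\eta_v=O(\delta_n)$ and $\|\zeta\|_p\le C\|\eta\|_p$. Moreover, $\mathbb E[\eta_v^p\mid X]\le CN^{-p/2}$ for all $v$ on an event $\mathcal G$ of probability $1-o(1)$ that depends only on the positions.*

## 4. Thresholds for the spectral clustering algorithm

We run DBSCAN on the points $V_v$ with parameters $\epsilon$ and $\mathtt{MinPts}$. In the normalization of [4], the radius is therefore $\epsilon/\sqrt N$.

Vertices $v,w$ are *neighbors* if $\|V_v-V_w\|\le\epsilon$. A *core point* has at least $\mathtt{MinPts}$ neighbors. Each connected component of core points gives a cluster. As in [9], a non-core point joins the first-discovered cluster in which it has a core neighbor. The remaining points form the noise part. Our results hold for every order of discovery.

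**Theorem 4.1.** *Let $d\ge2$, $N=\omega(\ln^2n)$ and $f_{\min}<u<f_{\max}$. Assume that $E_2=\infty$ or that $\beta E_2/(\alpha E_1)$ is not a critical value of $h$. Suppose that*
$$\liminf_{n\to\infty}\frac{\gamma_n\bar S(u)}{\ln n}>\frac1d .$$
*Then for every sequence $\Delta_n=o(n)$, a.a.s. there is no choice of $\epsilon$ and $\mathtt{MinPts}$ for which each community differs from a part of the output in at most $\Delta_n$ vertices.*

The function $h$ has finitely many critical values in $[\beta/\alpha,1]$. The condition on $E_2$ thus excludes only finitely many ratios $E_2/E_1>1$, and it holds whenever this ratio is close enough to $1$.

**Theorem 4.2.** *Let $d\ge2$ and $f_{\min}<u<f_{\max}$. Suppose that $\limsup\gamma_n\mathsf S/\ln n<1/d$ in one of the following settings.*

1. *$E_2>\beta f_{\max}$, so that the window contains the ideal eigenvalue, and $\mathsf S=\bar S(f_{\max})$.*
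2. *$f(x)=e^{-\varphi(\|x\|)}$ with $\varphi:[0,\infty)\to\mathbb R$ convex and strictly increasing, and $\mathsf S=\bar S(u)$. Here $\|x\|$ is the toroidal distance to $0$.*

*Then there are deterministic parameters for which DBSPEC a.a.s. outputs exactly the two communities.*

In the second setting, which includes Gaussians truncated to $[-\frac12,\frac12]^d$, the two theorems match. For general densities, Lemma 5.3 below shows that $\bar S(u)\to\bar S(f_{\max})$ as $u\uparrow f_{\max}$. This gives the following.

**Corollary 4.3.** *Let $d\ge2$, $N=\omega(\ln^2n)$, and let $f$ be nonconstant. Put*
$$\gamma_n^*=\frac{\ln n}{d\,\bar S(f_{\max})}.$$
*For every $\delta>0$ and every sufficiently short fixed window centered at $\beta f_{\max}$, the conclusion of Theorem 4.2 holds if $\gamma_n\le(1-\delta)\gamma_n^*$, and that of Theorem 4.1 holds if $\gamma_n\ge(1+\delta)\gamma_n^*$.*

Lowering the window removes the obstruction.

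**Theorem 4.4.** *Let $d\ge1$ and $u<f_{\min}$. There are $c_1,c_2>0$ such that DBSPEC with $\epsilon=c_1$ and $\mathtt{MinPts}=c_2N$ a.a.s. outputs exactly the two communities.*

**Remark 4.5.** In [4, Section 7], the ideal eigenvalue is estimated as $(a-b)/(a+b)$ times the largest eigenvalue. Theorem 4.4 says that at short range one should extend the window, by a constant factor, below $(a-b)/(a+b)$ times the *smallest degree*.

## 5. Proof of Propositions 3.1 and 3.2

Let $\mathbf H_{vw}=k(z_{vw})/N$, including the diagonal, and let $\mathbf\Sigma=\operatorname{diag}(\sigma)$. Define $\mathbf W$ by
$$\mathbf M=\alpha\mathbf H+\beta\mathbf{\Sigma H\Sigma}+\mathbf W. \tag{5.1}$$

### 5.1. Concentration

Consider a family of functions $\phi$ on $\mathbb R^d$, indexed by tuples of at most three vertices, the first of which is $v$. Call it *admissible* if the functions and their supports are uniformly bounded, and each function depends only on $n$ and on the positions and labels in its tuple.

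**Lemma 5.1.** *For an admissible family, a.a.s., for each member and each sign,*
$$\frac1N\sum_{j:\,\sigma_j=\pm1}\phi(z_{vj})=\frac{f(X_v)}{2\kappa}\int\phi+o(\|\phi\|_1)+O\bigl(\delta_n\|\phi\|_1^{1/2}+\delta_n^2\bigr).$$

*Proof.* Condition on the tuple. The other terms are independent and bounded, with total variance $O(N\|\phi\|_1)$. Use Bernstein's inequality, a union bound over tuples, and the uniform continuity of $f$. ∎

In particular, a.a.s.,
$$\sum_w\mathbf H_{vw}e^{\vartheta\cdot z_{vw}}=f(X_v)\,m(|\vartheta|)+o(1), \tag{5.2}$$
and the same holds for the gradients in $\vartheta$. By equicontinuity, both estimates are uniform over bounded sets of $\vartheta\in\mathbb R^d$. Taking $\vartheta=0$ gives $\|\mathbf H\|\le f_{\max}+o(1)$.

Let $\mathcal G$ be the event that every vertex has at most $CN$ vertices within rescaled distance $2$. It holds a.a.s. for large $C$. On $\mathcal G$, we have $\|\mathbf M\|=O(1)$, and the columns of $\mathbf H$ and $\mathbf M$ have norm $O(N^{-1/2})$. For a large constant $C_0$, set
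$$\eta_v=C_0\Bigl(N^{-1/2}+\sqrt N\bigl(\|\mathbf{H\Sigma H}e_v\|+\|\mathbf{HW}e_v\|+\|\mathbf{H\Sigma W}e_v\|\bigr)\Bigr).$$

**Lemma 5.2.** *A.a.s., $\|\mathbf W\|=O(N^{-1/2})$ and $\|\mathbf{H\Sigma H}\|+\max_v\eta_v=O(\delta_n)$. On $\mathcal G$, we have $\mathbb E[\eta_v^p\mid X]\le C_pN^{-p/2}$.*

*Proof.* By [5, Corollary 3.12 and Remark 3.13], a symmetric $n\times n$ matrix $\mathbf Y$ with independent centered entries bounded by $1$ satisfies
$$\mathbb P\Bigl(\|\mathbf Y\|\ge C\max_v\bigl(\textstyle\sum_w\mathbb E\mathbf Y_{vw}^2\bigr)^{1/2}+t\Bigr)\le ne^{-t^2/C}.$$
Apply this conditionally to the off-diagonal part of $N\mathbf W$, with $t=\sqrt N$. The diagonal of $\mathbf W$ is $O(1/N)$. This proves the first bound.

Now condition on positions in $\mathcal G$. Each of $\mathbf{H\Sigma H}$, $\mathbf{HW}$ and $\mathbf{H\Sigma W}$ has $O(N)$ possibly nonzero entries per row and column. Up to $O(N^{-2})$, each entry is a sum of $O(N)$ independent centered terms bounded by $N^{-2}$. For the last two matrices, we also condition on the labels. By Hoeffding's inequality, the entries are subgaussian at scale $N^{-3/2}$.

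Minkowski's inequality now gives the moment bound. A union bound shows that a.a.s. all entries are $O(\delta_n/N)$, which gives the remaining claims. ∎

### 5.2. The local structure of the embedding

Squaring (5.1) and using $\|\mathbf{WM}e_v\|=O(1/N)$ gives
$$\sqrt N\,\mathbf M^2e_v=\sqrt N(\alpha^2\mathbf I+\sigma_v\beta^2\mathbf\Sigma)\mathbf H^2e_v+O(\eta_v/C_0). \tag{5.3}$$
Put $g(\lambda)=\lambda^{-2}\mathbb 1_B(\lambda)$, and define
$$P_v=\alpha^2\sqrt N\,g(\mathbf M)\mathbf H^2e_v,\qquad Q_v=\beta^2\sqrt N\,g(\mathbf M)\mathbf{\Sigma H}^2e_v .$$
Applying $g(\mathbf M)$ to (5.3), we obtain for large $C_0$ that
$$\|V_v-P_v-\sigma_vQ_v\|\le\eta_v/2. \tag{5.4}$$

*Proof of Proposition 3.1.* Write $f_v=f(X_v)$, and let $[\phi]_v$ be the vector with entries $N^{-1/2}\phi(z_{vj})$. For an admissible family indexed by at most two vertices, Lemma 5.1 applied to each entry gives, in Euclidean norm,
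$$\mathbf H[\phi]_v=[\kappa^{-1}f_v\,k*\phi]_v+o(1),\qquad \mathbf{H\Sigma}[\phi]_v=o(1).$$
It also gives $\langle[\phi]_v,[\phi']_v\rangle=\kappa^{-1}f_v\int\phi\phi'+o(1)$ and $\langle[\phi]_v,\mathbf\Sigma[\phi']_v\rangle=o(1)$.

Let $\psi=[\phi_+]_v+\mathbf\Sigma[\phi_-]_v$. Iterating these identities in (5.1) and using Plancherel's theorem, we find for every fixed polynomial $G$ that
$$\langle\psi,G(\mathbf M)\psi\rangle=\frac{f_v}{\kappa(2\pi)^d}\int\Bigl(G(\alpha f_vh)|\hat\phi_+|^2+G(\beta f_vh)|\hat\phi_-|^2\Bigr)d\xi+o(1). \tag{5.5}$$
By uniform approximation, (5.5) holds for continuous $G$. It extends by sandwiching to bounded $G$ that are continuous except at $E_1,E_2$. Indeed, the $\hat\phi_\pm$ are bounded, and the sets where $\alpha f_vh$ or $\beta f_vh$ is close to an endpoint have uniformly small measure.

Let $\phi_0=\kappa^{-1}f_v\,k*k$, so that $\hat\phi_0=\kappa f_vh^2$. For bounded $r_{vw}$, Lemma 5.1 and (5.4) give
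$$V_w=g(\mathbf M)(\alpha^2\mathbf I+\sigma_w\beta^2\mathbf\Sigma)[\phi_0(\cdot-z_{vw})]_v+o(1).$$
Polarizing (5.5) with $G=g^2$ proves the claim for these pairs.

For distant pairs, fix $\delta>0$. By (5.5), we may replace $g$ by a suitable fixed polynomial at a cost of $\delta+o(1)$ in every $V_v$. The resulting vectors are supported within bounded rescaled distance of $v$. Hence $|\langle V_v,V_w\rangle|\le C\delta+o(1)$ once $r_{vw}$ exceeds a constant. By the Riemann–Lebesgue lemma, $\Gamma_x^\pm(z)\to0$ as $|z|\to\infty$, uniformly in $x$. This proves the first statement.

The second follows from $\operatorname{Tr}\mathbb 1_B(\mathbf M)=N^{-1}\sum_v\|V_v\|^2$ and the law of large numbers. ∎

### 5.3. Decay of the label component

**Lemma 5.3.** *As $s'\uparrow s\le f_{\max}$, we have $S_{s'}\to S_s$ uniformly.*

*Proof.* Clearly $S_{s'}\le S_s$. Given $\delta>0$, choose $s_0<s$ such that $\{f\ge s_0\}$ lies within distance $\delta$ of $\{f\ge s\}$. On $\{f\le s_0\}$, the ratio $\theta_{s'}/\theta_s$ tends to $1$ uniformly. Stop a path to $\{f\ge s'\}$ when it enters $\{f\ge s_0\}$, and join it to $\{f\ge s\}$ by a segment. This gives $S_s\le(1+o(1))S_{s'}+C\delta$. ∎

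**Lemma 5.4.** *Fix $0<s\le f_{\max}$, $\delta>0$, $p\ge2$ and $C$. There is $C'$ such that the following holds a.a.s. If $q\in[0,C]^n$ and $y\in[0,\infty)^n$ satisfy $sq\le\mathbf Hq+y$ entrywise, then*
$$q_v\le e^{-\gamma(S_s(X_v)-\delta)}+\zeta_v$$
*for some $\zeta\ge0$ with $\|\zeta\|_p\le C'\|y\|_p$.*

*Proof.* Choose $s'<s$ with $S_{s'}\ge S_s-\delta/4$. The function $S_{s'}$ is Lipschitz, with $|\nabla S_{s'}|\le\theta_{s'}$ almost everywhere. Mollifying it gives a smooth $\Phi$ such that $|\Phi-S_{s'}|\le\delta/4$, and such that $f\,m(|\nabla\Phi|)\le(s+s')/2$ on $\{f<s'\}$.

Let $\mathcal F=\{v:f(X_v)<s'\}$ and $\bar q_v=e^{-\gamma(\Phi(X_v)-\delta/2)}$. Then $\bar q_v\le e^{-\gamma(S_s(X_v)-\delta)}$. Outside $\mathcal F$, we have $\bar q_v\ge e^{\gamma\delta/4}\ge q_v$. On $\mathcal F$, Taylor expansion of $\Phi$ and (5.2) give $\mathbf H\bar q\le s\bar q$.

Thus $\zeta=(q-\bar q)_+$ is supported on $\mathcal F$ and satisfies $s\zeta\le\mathbf H\zeta+y$ there. The restriction of $\mathbf H$ to $\mathcal F$ has row and column sums at most $s'+o(1)$, so the same bound holds for its $\ell^p$ operator norm. Hence $(s-s'-o(1))\|\zeta\|_p\le\|y\|_p$. ∎

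*Proof of Proposition 3.2.* Write $z=z_{vw}$ and $r=r_{vw}\in(0,1]$. Since $k$ is a mixture of indicators of balls, $\|k-k(\cdot-z)\|_1\le Cr$. In particular, $\phi_1=(\phi_0-\phi_0(\cdot-z))/r$ is admissible. Lemma 5.1 applied to each entry gives
$$\sqrt N\,\mathbf H^2(e_v-e_w)=r[\phi_1]_v+o(r)+O(\delta_n\sqrt r+\delta_n^2).$$
Since $N=\omega(\ln^2n)$, we have $\delta_n^2=o(N^{-1/2})$, so the error is $o(r+N^{-1/2})$. Now (5.5) with $G=g^2$ yields
$$\|P_v-P_w+\sigma_v(Q_v-Q_w)\|=D_{X_v}(z)+o(r+N^{-1/2}).$$
Put $q_w=2\|Q_w\|$, which is bounded. By (5.4),
$$\bigl|\,\|V_v-V_w\|-D_{X_v}(z)\bigr|\le o(r)+\eta_v+\eta_w+\mathbb 1\{\sigma_v\ne\sigma_w\}\,q_w .$$

It remains to bound $q$. By (5.1),
$$\mathbf{M\Sigma H}^2=\beta\mathbf{\Sigma H}^3+(\alpha\mathbf{H\Sigma H}+\mathbf{W\Sigma H})\mathbf H .$$
Since $g(\mathbf M)$ commutes with $\mathbf M$, it follows that
$$\Bigl\|\mathbf MQ_v-\beta\sum_w\mathbf H_{vw}Q_w\Bigr\|\le C(\mathbf H\eta)_v .$$
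The vector $Q_v$ lies in the range of $\mathbb 1_B(\mathbf M)$, so $\|\mathbf MQ_v\|\ge E_1\|Q_v\|$. We arrive at the scalar inequality
$$uq\le\mathbf Hq+C\,\mathbf H\eta .$$
Lemmas 5.4 and 5.2 complete the proof. ∎

## 6. Proof of Theorem 4.1

We first show that a successful radius must be much larger than the sample spacing $\ell:=N^{-1/d}$. We then show that every larger radius confuses the communities near a maximizer of $S_u$.

### 6.1. Preliminaries

The first lemma uses only Assumptions 2.1 to 2.3.

**Lemma 6.1.** *Let $U\subseteq\mathbb T^d$ be compact.*

1. *For all $x,z$, we have $D_x(z)\le C\sqrt{T(x)}\,|z|$.*
2. *If $T>0$ on $U$, then $D_x(z)\ge c|z|$ for $x\in U$ and $|z|\le1$. Also, a.a.s. $\|V_v-V_w\|\ge c$ whenever $X_v\in U$ and $r_{vw}\ge1$.*
3. *If $f>u$ on $U$, then a.a.s. $\|V_v-V_w\|\ge c$ whenever $X_v\in U$ and $\sigma_v\ne\sigma_w$.*

*Proof.* The first claim holds because the sets $\Omega_x^\pm$ are uniformly bounded. By Proposition 3.1,
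$$\|V_v-V_w\|^2=T(X_v)+T(X_w)+o(1)\qquad\text{as } n,\,r_{vw}\to\infty. \tag{6.1}$$
For bounded $z=z_{vw}$ and $x=X_v$, the squared distance is instead
$$\frac{\kappa}{(2\pi)^df(x)}\Bigl(\int_{\Omega_x^+}|1-e^{i\xi\cdot z}|^2d\xi+\int_{\Omega_x^-}|1-\sigma_v\sigma_we^{i\xi\cdot z}|^2d\xi\Bigr)+o(1).$$
Near a point where $T>0$, the sets $\Omega_x^+$ contain a common ball. The same holds for $\Omega_x^-$ near a point where $f>u$. Over a fixed ball, the integral of $|1-e^{i\xi\cdot z}|^2$ is at least $c\min\{|z|^2,1\}$, and that of $|1+e^{i\xi\cdot z}|^2$ is at least $c$. ∎

**Lemma 6.2.** *Under the assumptions of Theorem 4.1, $T$ is not constant.*

*Proof.* Let $\mathcal V(t)=|\{h>t\}|$ for $t\in(0,\infty]$. Then $T(x)$ is proportional to $F(f(x))/f(x)$, where
$$F(s)=\mathcal V\Bigl(\frac{E_1}{\alpha s}\Bigr)+\mathcal V\Bigl(\frac{E_1}{\beta s}\Bigr)-\mathcal V\Bigl(\frac{E_2}{\alpha s}\Bigr)-\mathcal V\Bigl(\frac{E_2}{\beta s}\Bigr).$$
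Since $u\in(f_{\min},f_{\max})$, it suffices to show that $F$ is not analytic at $u$.

The function $\mathcal V$ is analytic at positive regular values of $h$, so the last two terms are analytic at $u$. The second term is not: it vanishes for $s\le u$ and is positive for $s>u$.

If $\beta/\alpha$ is a regular value, the first term is analytic at $u$. If $\beta/\alpha=1$, it equals the second. Otherwise $\beta/\alpha$ is a critical value attained on a sphere of positive radius, and the first term is not Lipschitz near $u$. The sum of the first two terms is then not Lipschitz either, as both are nondecreasing. In every case $F$ is not analytic at $u$. ∎

Call parameters *successful* if they achieve the accuracy excluded by Theorem 4.1. Of the two parts that then approximate the communities, at most one is the noise part. Among those that are clusters, take the one discovered first, and let $Z$ be its set of core points. By symmetry, say that it approximates label $+1$.

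Call a vertex *covered* if it has a neighbor in $Z$. All vertices of the chosen part are covered, and none of the other part is. Hence:

> $(\star)$ All but $o(n)$ vertices of label $+1$ are covered, and only $o(n)$ vertices of label $-1$ are covered. Every covered core point belongs to $Z$.

Let $x_0$ maximize $S_u$, and let $x_1$ maximize $f$. By hypothesis, for small $\delta>0$ we have $e^{-\gamma(S_u-\delta)}\le n^{-1/d}\le\ell$ on a fixed neighborhood of $x_0$, for large $n$. Apply Proposition 3.2 with this $\delta$ and $p=d+1$, and put $\eta_v'=\eta_v+\zeta_v+\ell$. Since $d\ge2$, we have $N^{-1/2}\le\ell$.

There are then fixed open balls $U_0\subseteq\{f<u\}$ around $x_0$ and $U_1$ around $x_1$ such that a.a.s., *whatever the labels*,
$$\bigl|\,\|V_v-V_w\|-D_{X_v}(z_{vw})\bigr|\le o(r_{vw})+\eta_v'+\eta_w'\qquad(X_v\in U_0,\ r_{vw}\le1), \tag{6.2}$$
$$\|V_v-V_w\|\ge c_0\min\{r_{vw},1\}-\eta_v-\eta_w\qquad(X_v\in U_1). \tag{6.3}$$
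Here $c_0>0$, and (6.3) also uses Lemma 6.1.

### 6.2. Small radii

**Lemma 6.3.** *There is a sequence $L_n\to\infty$ such that a.a.s. no parameters with $\epsilon\le L_n\ell$ are successful.*

*Proof.* Fix $L\ge1$. Call $v$ *lonely* if $X_v\in U_1$ and $r_{vw}>L\ell$ for all $w\ne v$. A ball of rescaled radius $L\ell$ has volume equal to a constant times $L^d/n$. The probability of being lonely therefore tends to some $\pi_L>0$, and the joint probability for two vertices tends to $\pi_L^2$. By Chebyshev's inequality, each label a.a.s. has $(\pi_L/2+o(1))n$ lonely vertices.

Call a lonely vertex $v$ *spoiled* if $\eta_v>c_0L\ell/3$, or if $\eta_w>c_0r_{vw}/3$ for some $w\ne v$. Given positions in $\mathcal G$, this has probability at most
$$CL^{-p}+C\sum_{w\ne v}(\ell/r_{vw})^p .$$
Conditional on $X_v$ and on $v$ being lonely, the other positions have density at most $2f_{\max}$. The sum thus has conditional mean at most $C\int_L^\infty t^{d-1-p}dt=C/L$. The expected number of spoiled vertices on $\mathcal G$ is therefore at most $C\pi_Ln/L$, with $C$ independent of $L$.

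By Markov's inequality, with probability at least $1-C/L-o(1)$, each label has at least $\pi_Ln/4$ unspoiled lonely vertices. If $\epsilon<c_0L\ell/3$, then (6.3) shows that these have no neighbors but themselves, contradicting $(\star)$.

Letting $L\to\infty$ shows that, for each fixed $L_0$, success with $\epsilon\le L_0\ell$ has probability $o(1)$. A diagonal argument gives $L_n$. ∎

### 6.3. Larger radii

We may assume that $L_n\ell\to0$. Partition the torus into dyadic cubes $J$ of rescaled side comparable to $\sqrt{L_n}\,\ell$. The expected number of vertices per cube diverges. By Markov's inequality and Proposition 3.2, a.a.s.,
$$\sum_{J}\sum_{\pm}\Bigl|\#\{v:X_v\in J,\ \sigma_v=\pm1\}-\frac n2\int_Jf\Bigr|=o(n),\qquad\sum_v(\eta_v'/\ell)^{d+1}\le\sqrt{L_n}\,n. \tag{6.4}$$

Suppose that the theorem is false. Along a subsequence, we can then select realizations that satisfy all the preceding estimates and have successful parameters with $\epsilon>L_n\ell$. The rest of the argument is deterministic, and we pass freely to further subsequences. "Almost all" means all but $o(n)$.

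Put $\bar\epsilon=\min\{\epsilon,1\}$. Call $w$ *good* if $\eta_w'\le\bar\epsilon/4$, and *bad* otherwise.

**Lemma 6.4.** *For every fixed $R\ge1$, the following hold.*

1. *Suppose that a union of balls of rescaled radii at least $c\bar\epsilon$ has volume $o(1)$, or contains $o(n)$ vertices of one label. Then the union of their $R$-fold dilations contains $o(n)$ vertices.*
2. *Almost all $v$ satisfy $r_{vw}>R\eta_w'$ for every bad $w$. In particular, almost all vertices are good.*
3. *Almost all $v$ have at most $C(R\bar\epsilon)^dN$ vertices, and at least $c(R\bar\epsilon)^dN$ good vertices, within rescaled distance $R\bar\epsilon$. The constants do not depend on $R$.*

*Proof.* The cubes in (6.4) have rescaled side $o(\bar\epsilon)$. In the first claim, the cubes that meet the half-size balls therefore lie in the original union. Under either hypothesis, the half-size balls then have a union of volume $o(1)$. By the Vitali covering lemma, the same holds after any fixed dilation. Apply (6.4) to the cubes that meet the dilated balls.

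For the second claim, the balls of rescaled radius $\eta_w'$ around the bad vertices have total volume at most
$$\frac Cn\sum_{w\text{ bad}}(\eta_w'/\ell)^d\le C\frac{\ell}{\bar\epsilon}\sqrt{L_n}=o(1).$$
Now use the first claim.

For the third, take a coarser dyadic partition whose cubes have rescaled diameter between $R\bar\epsilon/2$ and $R\bar\epsilon$. It inherits the first estimate in (6.4). Only a vanishing fraction of its cubes contain more than twice the expected number of vertices, or fewer good vertices than half that expected number. These cubes, together with those within a bounded number of steps, contain $o(n)$ vertices. Every other vertex satisfies the claim. ∎

Let $U$ be the ball concentric with $U_0$ and of half its radius.

**Lemma 6.5.** *For every fixed $R$, only $o(n)$ vertices in $U$ lie within rescaled distance $R\bar\epsilon$ of $Z$. Consequently, there is no fixed ball inside $U$ in which almost all vertices are core points.*

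*Proof.* Lemma 6.4(2) deals with the bad members of $Z$. Around its good members in $U_0$, take balls of rescaled radius $c\bar\epsilon$, with $c$ small. By (6.2) and Lemma 6.1(1), every good vertex in these balls is covered. By $(\star)$, their union contains $o(n)$ vertices of label $-1$. Lemma 6.4(1) gives the first claim. The second follows because covered core points belong to $Z$. ∎

*Proof of Theorem 4.1.* We may assume that $\epsilon\to\epsilon_\infty\in[0,\infty]$. We first record a consequence of (6.3) when $\epsilon_\infty=0$. For almost all $v$ in $U_1$,
$$\|V_v-V_w\|\le2\epsilon\quad\Longrightarrow\quad r_{vw}\le C\epsilon. \tag{6.5}$$
Indeed, Lemma 6.1(2) forces $r_{vw}<1$. For good $v$, (6.3) then gives $r_{vw}\le C(\epsilon+\eta_w')$. Lemma 6.4(2) rules out bad $w$ for almost all $v$.

*Case 1: $\epsilon_\infty=0$ and $T(x_0)>0$.* By (6.2) and Lemma 6.1(2), the argument for (6.5) also applies near $x_0$. Almost all covered vertices there are thus within rescaled distance $C\epsilon$ of $Z$. This contradicts $(\star)$ and Lemma 6.5.

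*Case 2: $\epsilon_\infty=0$ and $T(x_0)=0$.* Choose a covered vertex $v$ in $U_1$ that satisfies (6.5) and Lemma 6.4(3), with $R$ the constant in (6.5). All neighbors of a core point covering $v$ lie within rescaled distance $C\epsilon$ of $v$. Hence $\mathtt{MinPts}\le C'\epsilon^dN$.

Now fix a much larger $R$. By Lemma 6.1(1), we have $D_x(z)\le|z|/(4R)$ for $x$ in a small ball around $x_0$. By (6.2), a good vertex in that ball is a neighbor of every good vertex within rescaled distance $R\epsilon$. By Lemma 6.4(3), almost all vertices in the ball have at least $cR^d\epsilon^dN\ge\mathtt{MinPts}$ neighbors. This contradicts Lemma 6.5.

*Case 3: $\epsilon_\infty>0$.* Let $T_0=\min T$ and $T_1=\lim\min_{w\in Z}T(X_w)\ge T_0$. We use (6.1) repeatedly.

If $T_0+T_1<\epsilon_\infty^2$, one member of $Z$ covers almost all vertices near a minimizer of $T$, contradicting $(\star)$. If $T(x)+T_1>\epsilon_\infty^2$ for some $x\in U$, then vertices near $x$ can only be covered from a bounded rescaled distance, contradicting $(\star)$ and Lemma 6.5. Therefore
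$$T=T_0\ \text{ on }U,\qquad\epsilon_\infty^2=T_0+T_1\ge2T_0 .$$

By Lemma 6.2 and continuity, there is a point $x$ with $T(x)\notin\{T_0,T_1\}$. Take covered vertices $v$ with $X_v\to x$, and let $w\in Z$ cover $v$. Since $T(x)+T_1>\epsilon_\infty^2$, the distance $r_{vw}$ is bounded. Thus $X_w\to x$, which forces $T(x)>T_1$. Then $T(x)+T_0>\epsilon_\infty^2$, so all neighbors of $w$ lie at bounded rescaled distance from it. Hence $\mathtt{MinPts}=O(N)$.

On the other hand, Proposition 3.1 gives for $X_v,X_w\in U$ that
$$\|V_v-V_w\|^2=2T_0-2\Gamma_{X_v}^+(z_{vw})+o(1).$$
If $T_0=0$, all vertices in $U$ are neighbors of each other. They are then core points, contradicting Lemma 6.5.

If $T_0>0$, we claim that $\{\Gamma_{x_0}^+>0\}$ has infinite measure. Otherwise the positive part of the bounded function $\Gamma_{x_0}^+$ is integrable. Its integral against every centered Gaussian is nonnegative, so its negative part is integrable too. Its Fourier transform is then continuous. This is impossible, since that transform is a nonzero multiple of the indicator of a bounded set of positive measure.

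We can therefore find finite unions of cubes, of arbitrarily large measure, on which $\Gamma_x^+$ has a positive lower bound for all $x$ near $x_0$. Apply Lemma 5.1 to their indicators. For every $C$, all vertices in some ball around $x_0$ then have more than $CN$ neighbors. This again contradicts Lemma 6.5. ∎

## 7. Proof of Theorems 4.2 and 4.4

Both proofs use the following observation. Let $\epsilon\le1$ be deterministic with $\epsilon^dN=\omega(\ln n)$. Suppose that a.a.s. vertices of opposite labels are never neighbors, while vertices of equal label with $r_{vw}\le c\epsilon$ always are. Partition the torus into cubes whose rescaled side is a small multiple of $\epsilon$. By Chernoff's bound, a.a.s. each cube contains at least $c_2\epsilon^dN$ vertices of each label. With $\mathtt{MinPts}=c_2\epsilon^dN$, all vertices are then core points, and the clusters are exactly the communities.

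*Proof of Theorem 4.4.* Lemma 6.1(3) applies on the whole torus and separates opposite labels by a constant. For equal labels and $r_{vw}\le1$, Proposition 3.1 and Lemma 6.1(1) give $\|V_v-V_w\|\le Cr_{vw}+o(1)$. Apply the observation with a small constant $\epsilon$. ∎

For Theorem 4.2 we need a lower bound on the label component. It rests on the following estimate, in which $\mathbf 1$ is the all-ones vector.

**Lemma 7.1.** *Consider realizations satisfying (5.2) and its gradient version, and vertices $v=v_n$ with $X_v\to x$. Let $\pi$ be a polygonal path from $x$ to $\{f\ge s\}$. Fix $\delta,\tau>0$ with $\tau\ge\int_\pi dl/(\ln m)'(\theta_s+\delta)$, and put $t=\lceil\tau\gamma\rceil$. Then*
$$(\mathbf H^t\mathbf 1)_v\ge s^t\exp\Bigl(-\gamma\int_\pi(\theta_s+2\delta)\,dl-o(\gamma)\Bigr).$$

*Proof.* Subdivide $\pi$ into finitely many short segments, of lengths $l_j$. Choose vectors $\vartheta_j$ in their directions such that $\theta_s+\delta\le|\vartheta_j|\le\theta_s+2\delta$ on segment $j$.

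Run a Markov chain on the vertices, started at $v$. In stage $j$, it moves from $w$ to $w'$ with probability proportional to $\mathbf H_{ww'}e^{\vartheta_j\cdot z_{ww'}}$. This stage lasts $\lfloor\gamma l_j/(\ln m)'(|\vartheta_j|)\rfloor$ steps. Since $\ln m$ is convex, the stages take at most $t$ steps in total. Use $\vartheta=0$ for the remaining steps.

The increments $z_{ww'}$ are bounded. By (5.2), their conditional mean in stage $j$ is $(\ln m)'(|\vartheta_j|)\vartheta_j/|\vartheta_j|+o(1)$, and afterwards it is $o(1)$. By Doob's inequality, with probability $1-o(1)$ the chain follows the segments on schedule and then stays at the endpoint, up to distance $o(1)$ on the torus.

Now $(\mathbf H^t\mathbf 1)_v$ is the expectation of the product of the $t$ normalizing constants times $\exp(-\sum\vartheta\cdot z)$, where the sum runs over the steps. On the event above, each normalizing constant is at least $s-o(1)$, and the sum is $\gamma\sum_j|\vartheta_j|l_j+o(\gamma)$. ∎

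*Proof of Theorem 4.2.* In the first setting, let $s=f_{\max}$. In the second, radial paths are optimal, and the layer-cake formula gives
$$S_\lambda(x)=\int_0^\infty\Bigl(\|x\|-\varphi^{-1}\bigl(\ln m(\theta)-\ln\lambda\bigr)\Bigr)_+d\theta\qquad(0<\lambda\le f_{\max}). \tag{7.1}$$
This is continuous in $\lambda$, and we take $s$ slightly larger than $u$, with $s<f_{\max}$. In both settings, $\beta s$ lies in the interior of $B$, and we can fix $\varsigma$ with
$$\limsup\frac{\gamma\bar S(s)}{\ln n}<\varsigma<\frac1d .$$

Put $\epsilon=n^{-\varsigma}$. Since $\gamma=O(\ln n)$ and $d\ge2$, we have $\epsilon^dN=\omega(\ln n)$ and $\delta_n=o(\epsilon)$. By Proposition 3.2, vertices of equal label with $r_{vw}\le c\epsilon$ are neighbors. It remains to separate opposite labels.

If this fails with probability bounded away from zero, select along a subsequence realizations that satisfy the estimates of Section 5 and Lemma 6.1 and have neighbors $v,w$ of opposite labels. We may assume that $\|X_v\|\le\|X_w\|$ and $X_v\to x$. By Lemma 6.1(3), we have $f(x)\le u<s$.

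*Step 1: Reduction to $\mathbf H$.* Choose a smooth compactly supported $\chi$ with $0\le\chi\le\mathbb 1_B$, such that $\chi(\beta\lambda)=1$ for $\lambda$ in an open interval $I\ni s$. By (5.1) and Lemma 5.2,
$$\|(\mathbf{H\Sigma})\mathbf M-(\beta\mathbf H)(\mathbf{H\Sigma})\|=O(\delta_n).$$
Duhamel's formula gives $\|\mathbf{H\Sigma}e^{iy\mathbf M}-e^{iy\beta\mathbf H}\mathbf{H\Sigma}\|\le C|y|\delta_n$ for real $y$. Fourier inversion then yields $\mathbf{H\Sigma}\chi(\mathbf M)=\chi(\beta\mathbf H)\mathbf{H\Sigma}+O(\delta_n)$. Combining this with (5.3), we obtain
$$\|V_v-V_w\|\ge c\sqrt N\,\|\mathbf{H\Sigma}\chi(\mathbf M)\mathbf M^2(e_v-e_w)\|\ge c\sqrt N\,\|\chi(\beta\mathbf H)\mathbf H^3(e_v+e_w)\|-C\delta_n .$$

Let $\nu$ be the spectral measure of $\mathbf H$ at the vector $\sqrt N\,\mathbf H(e_v+e_w)$. It has bounded mass, and the last display gives $\|V_v-V_w\|\ge c\,\nu(I)^{1/2}-C\delta_n$. To contradict $\|V_v-V_w\|\le\epsilon$, it suffices to prove that
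$$\nu(I)\ge e^{-2\gamma S_s(x)-o(\gamma)}. \tag{7.2}$$

*Step 2: A moment bound.* Partition the torus into $O(\gamma^d)$ cells within which all entries of $N\mathbf H$ are at least $c$. By Cauchy–Schwarz, every entrywise nonnegative vector $\psi$ satisfies $N\langle\psi,\mathbf H\psi\rangle\ge c\gamma^{-d}\|\psi\|_1^2$. Taking $\psi=\mathbf H^t(e_v+e_w)$, we find
$$\int_0^\infty\lambda^{2t-1}d\nu\ge\int_{\mathbb R}\lambda^{2t-1}d\nu\ge c\gamma^{-d}(\mathbf H^t\mathbf 1)_v^2. \tag{7.3}$$

*Step 3: The first setting.* Fix $\delta'>0$, and apply Lemma 7.1 with a nearly optimal path and a small $\delta$. For every sufficiently large fixed $\tau$, the right side of (7.3) is eventually at least $s^{2t}e^{-2\gamma(S_s(x)+\delta')}$. Since $\|\mathbf H\|\le s+o(1)$, the left side is at most
$$C(\inf I)^{2t-1}+(s+o(1))^{2t-1}\nu(I).$$
The first term is negligible when $\tau$ is large. As $\delta'$ was arbitrary, (7.2) follows.

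*Step 4: The second setting.* Since $\varphi^{-1}$ is concave, the integrand in (7.1) is convex in $\ln\lambda$. It has a kink at $\lambda=f(x)m(\theta)$, and these kinks sweep out $(f(x),f_{\max})$. Thus $S_\lambda(x)$ is convex in $\ln\lambda$, and strictly convex near $\lambda=s$.

Let $\tau\in(0,\infty)$ be its right derivative with respect to $\ln\lambda$ at $\lambda=s$. Then $s$ is the unique maximizer of $\tau\ln\lambda-S_\lambda(x)$. For the radial path $\pi$ from $x$ to $\{f\ge s\}$, Fatou's lemma gives $\tau\ge\int_\pi dl/(\ln m)'(\theta_s)$. Lemma 7.1 therefore applies with every $\delta>0$, and the right side of (7.3) is at least $s^{2t}e^{-2\gamma S_s(x)-o(\gamma)}$.

Next, fix $\lambda\in(0,f_{\max}]$. The bounded vector $q_j=\sqrt N\,\|\mathbb 1_{[\lambda,\infty)}(\mathbf H)\mathbf He_j\|$ satisfies $\lambda q\le\mathbf Hq$ by the triangle inequality. We may assume that Lemma 5.4 eventually holds for each rational choice of its parameters. Since $S_\lambda(X_w)\ge S_\lambda(X_v)$, it gives for rational $\lambda$ that
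$$\nu([\lambda,\infty))\le(q_v+q_w)^2\le e^{-2\gamma S_\lambda(x)+o(\gamma)}.$$

Let $I'\subseteq I$ be any open interval around $s$. Split the positive spectrum outside $I'$ into finitely many short intervals, and use this bound on each. For the interval at zero, use the total mass of $\nu$. Because the maximizer is unique, these intervals contribute at most $s^{2t}e^{-2\gamma(S_s(x)+c)}$ to the left side of (7.3), which is negligible. Hence
$$\nu(I)\ge\nu(I')\ge(s/\sup I')^{2t}\,e^{-2\gamma S_s(x)-o(\gamma)}.$$
Shrinking $I'$ proves (7.2), and with it the theorem. ∎

## 8. Conclusion

In the short-range model considered here, containing the ideal eigenvalue is neither sufficient nor necessary for a window to work. What matters is whether its lower edge reaches the informative spectrum of the least populated region.

For a fixed window around the ideal eigenvalue and a general density, we have only placed the critical value of $\gamma_n/\ln n$ between $1/(d\bar S(f_{\max}))$ and $1/(d\bar S(u))$. Theorems 4.1 and 4.2 also leave open the case $d=1$, where the sample spacing is smaller than the noise scale $N^{-1/2}$. We have not treated additional thinning $\rho_n\to0$.
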